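# STRONG CONVERGENCE AND OPTIMAL DETERMINISTIC COMPLEXITY FOR A SPLIT COMMON NULL POINT PROBLEM AND A FIXED POINT PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable system $0\in Ax$, $0\in B(Tx)$, $Sx=x$, where $A,B$ are maximal monotone, $S$ is nonexpansive, and $T$ is linear with a known norm bound. We give an anchored method that updates each constraint at its own frequency and converges strongly to the solution nearest to the anchor. If the resolvent parameters may grow, it reduces all three residuals to $\varepsilon$ with $O(1/\varepsilon)$ resolvents and products with $T,T^*$, and $O(1/\varepsilon^2)$ evaluations of $S$. The method of Truong, Nguyen and Nguyen needs at least order $1/\varepsilon^2$ operations of each kind in the worst case. For any three small tolerances and any caps on the resolvent parameters, we also determine, up to absolute constants, how many operations of each kind a deterministic method needs in infinite dimension. One method attains all these bounds together.

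**Keywords.** Split common null point problem; Nonexpansive mapping; Strong convergence; Acceleration; Oracle complexity.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [6] asks for a point of one closed convex set whose image under $T$ lies in another. Byrne, Censor, Gibali and Reich [5] replaced these sets by the null point sets of maximal monotone operators $A$ on $H_1$ and $B$ on $H_2$. Adding a nonexpansive mapping $S:H_1\to H_1$ gives the problem

$$\text{find } x\in\Omega:=A^{-1}0\cap T^{-1}(B^{-1}0)\cap \mathrm{Fix}(S). \tag{1.1}$$

We always assume that $\Omega\neq\emptyset$.

In 2020, Truong, Nguyen and Nguyen [21] studied the iteration

$$\begin{aligned}y_n&=J^A_{\gamma_n^A}x_n,\qquad t_n=y_n+\delta T^*\big(J^B_{\gamma_n^B}Ty_n-Ty_n\big),\\ x_{n+1}&=\beta_nx_n+(1-\beta_n)[\alpha_nu+(1-\alpha_n)St_n].\end{aligned} \tag{1.2}$$

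Their main theorem gives $x_n\to P_\Omega u$ if $\gamma_n^A,\gamma_n^B\ge r>0$, $\gamma^A_{n+1}-\gamma_n^A\to0$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\delta<2/\|T\|^2$. The proof shows, without a rate, that the residuals

$$\mathrm{Res}_1(x)=\|x-J_r^Ax\|,\quad \mathrm{Res}_2(x)=\|Tx-J_r^BTx\|,\quad \mathrm{Res}_3(x)=\tfrac12\|x-Sx\|$$

vanish along the iterates. Example 5.1 shows that no admissible parameters give (1.2) a worst-case rate better than $n^{-1/2}$, even if $S=I$.

Later work includes inertial and self-adaptive variants, such as [1], and linear convergence under bounded linear regularity [16]. Without regularity, the closest estimate we know is due to Leuştean and Pinto [9]. They bound the individual residuals of two nonexpansive mappings by $O(n^{-1/2})$ along the alternating Halpern–Mann iteration. The rate $O(1/n)$ is known for one nonexpansive mapping [10], where it is optimal [17], and for the residual of a sum of monotone operators [20]. These results bound one residual, whereas (1.1) requires a bound for each constraint. For split feasibility, one can apply an accelerated gradient method to the squared distances, but a general resolvent is not a gradient.

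In this paper we replace (1.2) by a faster method with the same limit and the same assumptions on the data (Theorem 3.1). Its resolvent parameters are arbitrary positive numbers, and larger parameters shorten its inner loops.

We then determine the complexity of (1.1). Let $\|T\|\le1$, $\mathrm{dist}(u,\Omega)\le R$ and $\varepsilon\le R/12$. For deterministic methods in infinite dimension, the cost of making all residuals at most $\varepsilon$ has the following exact order.

| Operation | Number of calls |
|---|---|
| $T$ or $T^*$ | $R/\varepsilon$ |
| $J_\gamma^A$ with $\gamma\le\Gamma_1$ | $R/\varepsilon+(r/\Gamma_1)R^2/\varepsilon^2$ |
| $J_\gamma^B$ with $\gamma\le\Gamma_2$ | $R/\varepsilon+(r/\Gamma_2)R^2/\varepsilon^2$ |
| $S$ | $R^2/\varepsilon^2$ |

Each lower bound holds even if the other three operations are free, and our strongly convergent method attains all four. Theorem 3.3 gives the answer for three different tolerances. Section 4 treats split equilibrium and variational inequality problems, and Section 5 compares the method with (1.2).

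## 2. Preliminaries

Let $M$ be maximal monotone on a real Hilbert space $H$, and write $J_\lambda^M=(I+\lambda M)^{-1}$. We use the following standard facts from [3].

- The mappings $J_\lambda^M$ and $I-J_\lambda^M$ are firmly nonexpansive, and $\mathrm{Fix}(J_\lambda^M)=M^{-1}0$.
- A monotone operator $M$ is maximal if $I+\lambda M$ is onto. For fixed $r>0$, the nonexpansive self-mappings of $H$ are exactly the mappings $2J_r^M-I$ with $M$ maximal monotone.
- If $C$ is nonempty, closed and convex, every resolvent of its normal cone operator $\partial i_C$ is the projection $P_C$. Moreover, $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$.
- (Demiclosedness.) If $V:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Vx_n\to0$, then $Vx=x$.

The first lemma is a form of the transportation formula [4], which Monteiro and Svaiter [13] used to obtain ergodic complexity bounds.

**Lemma 2.1.** *Let $v^j\in My^j$ for $j=1,\dots,m$. Let $\bar y,\bar v$ be the arithmetic means, and put $\sigma=\frac1m\sum_j\langle v^j,y^j-\bar y\rangle$. Then $\sigma\ge0$ and, for all $\xi\in H$ and $\lambda>0$,*
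$$\|\xi-J_\lambda^M\xi\|\le\|\xi-\bar y\|+\lambda\|\bar v\|+\sqrt{\lambda\sigma}.$$

*Proof.* We have $2m^2\sigma=\sum_{j,l}\langle v^j-v^l,y^j-y^l\rangle\ge0$. Put $c=\xi-J_\lambda^M\xi$, $a=\lambda\bar v$ and $b=\xi-\bar y$. Monotonicity gives $\langle\lambda v^j-c,y^j-\xi+c\rangle\ge0$. Averaging yields $\langle c-a,c-b\rangle\le\lambda\sigma$, that is,
$$\Big\|c-\frac{a+b}2\Big\|^2\le\Big\|\frac{a-b}2\Big\|^2+\lambda\sigma .$$
The claim follows from the triangle inequality. □

We next define an inner loop. For an integer $K\ge1$, a number $\gamma>0$ and $s,d\in H$, let
$$y^0=s,\qquad y^j=J_\gamma^M\Big(\frac{Ky^{j-1}+s+d}{K+1}\Big),\quad j=1,\dots,K.$$
Its output is $\Phi^M_{K,\gamma}(s,d)=(y,g)$, where
$$y=\frac1K\sum_{j=1}^Ky^j,\qquad g=d+(s-y)+(s-y^K).$$

**Lemma 2.2.** *Put $\Lambda=(K+1)\gamma$. There are $v^j\in My^j$ such that $g=\frac\Lambda K\sum_{j=1}^Kv^j$ and, for every $q\in H$,*
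$$\frac\Lambda K\sum_{j=1}^K\langle v^j,y^j-q\rangle\le\langle g,s-q\rangle+\frac12\|d\|^2-\frac12\|d+s-y\|^2-\frac14\|g-d\|^2 .$$

*Proof.* Define $v^j$ by $\Lambda v^j=K(y^{j-1}-y^j)+s+d-y^j$. Then $v^j\in My^j$, and summation gives the formula for $g$. It therefore suffices to treat $q=s$. Since
$$2\langle y^{j-1}-y^j,y^j-s\rangle\le\|y^{j-1}-s\|^2-\|y^j-s\|^2$$
and $\frac1K\sum_j\|y^j-s\|^2\ge\|y-s\|^2$, the left side is at most
$$-\tfrac12\|s-y^K\|^2-\|s-y\|^2-\langle d,s-y\rangle .$$
This equals
$$\tfrac12\|d\|^2-\tfrac12\|d+s-y\|^2-\tfrac12\big(\|s-y\|^2+\|s-y^K\|^2\big).$$
Finally, $\|g-d\|^2\le2\|s-y\|^2+2\|s-y^K\|^2$. □

**Lemma 2.3.** [10] *Let $V:H\to H$ be nonexpansive with a fixed point $y^*$, and let $y_{k+1}=\frac1{k+2}y_0+\frac{k+1}{k+2}Vy_k$. Then $\|y_k-Vy_k\|\le2\|y_0-y^*\|/(k+1)$.*

**Lemma 2.4.** *Let $0<\gamma\le\lambda$ and $\|x-J_\lambda^Mx\|\le\zeta$. With $\lceil\lambda/\gamma\rceil$ evaluations of $J_\gamma^M$ one can find $x'$ and $v\in Mx'$ such that $\|x'-x\|\le2\zeta$ and $\|v\|\le4\zeta/\lambda$.*

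*Proof.* Put $t=\gamma/\lambda$ and $Vy=J_\gamma^M((1-t)y+tx)$. This mapping is nonexpansive and fixes $y^*=J_\lambda^Mx$. Apply Lemma 2.3 with $y_0=x$ and $k+1=\lceil1/t\rceil$, and set $x'=Vy_k$. By induction, $\|y_k-y^*\|\le\zeta$. Hence $\|x'-x\|\le2\zeta$, and the lemma gives $\|y_k-x'\|\le2t\zeta$. The vector
$$v=\gamma^{-1}[(1-t)(y_k-x')+t(x-x')]$$
belongs to $Mx'$ and has norm at most $4t\zeta/\gamma=4\zeta/\lambda$. □

The last two lemmas provide lower bounds. A *deterministic procedure* chooses each query, and its output, as an arbitrary function of the earlier answers. We construct the instance while answering the queries, following the resisting oracle technique; see [15, 17]. At every stage, the answers given so far are consistent with an admissible instance, so the procedure's next step is defined.

In both lemmas, $X$ is an infinite-dimensional real Hilbert space, $e_0\in X$ is a unit vector, $N\ge0$ is an integer and $R>0$. The first is a version of Nemirovsky's bound for linear equations [15].

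**Lemma 2.5.** *Let $b=2R(2N+3)^{-1/2}e_0$. Consider the orthogonal operators $U$ on $X$ for which $p-Up=b$ has a solution with $\|p\|\le R$. If a deterministic procedure asks for at most $N$ pairs $(Uq,U^*q)$, then for some such $U$ its output $x$ satisfies*
$$\|x-Ux-b\|\ge 2R/(2N+3).$$

*Proof.* We may assume that there are exactly $N$ queries $q_1,\dots,q_N$. Put $m=N+1$ and $q_m=x$. After receiving $q_k$, choose orthonormal vectors $e_k,e_{-k}$ orthogonal to $q_1,\dots,q_k$ and to all earlier $e_j$. The final operator is given by $Ue_j=e_{j+1}$ for $-m\le j<m$, by $Ue_m=-e_{-m}$, and by the identity on the orthogonal complement of these vectors. For $k\le N$,
$$U^{\pm1}q_k=q_k+\sum_{|j|<k}\langle q_k,e_j\rangle(e_{j\pm1}-e_j).$$
So the $k$th answer uses only vectors already chosen.

The vector $p=\frac{\|b\|}2\big(\sum_{j\ge0}e_j-\sum_{j<0}e_j\big)$ has norm $R$ and satisfies $p-Up=b$. For $w=\sum_je_j$ we have $w-U^*w=2e_m\perp x$. Thus $\langle x-Ux-b,w\rangle=-\|b\|$, while $\|w\|=\sqrt{2N+3}$. □

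**Lemma 2.6.** *Let $r,\eta,\Gamma\in(0,\infty)$. Consider the maximal monotone operators $M$ on $X$ that have a null point $p\perp e_0$ with $\|p\|\le R$. If a deterministic procedure asks for at most $N$ values $J_\gamma^Mq$ with $0<\gamma\le\Gamma$, then for some such $M$ its output $x$ satisfies*
$$\Big(1+\frac\eta r\Big)\|x-J_r^Mx\|+|\langle x,e_0\rangle|\ge\beta:=R\sqrt{\frac{\eta}{N\Gamma+r}} .$$

*Proof.* Put $m=N+1$, $\tau_j=\sqrt{\eta/\Gamma}$ for $j\le N$, and $\tau_m=\sqrt{\eta/r}$. Given orthonormal vectors $e_0,\dots,e_m$, let $c_j=e_0+\tau_je_j$ for $1\le j\le m$. For $y\in X$ and $\pi\in\mathbb R^m$, put
$$s_j(y,\pi)=\langle c_j,y\rangle-\beta+\eta\Big(\sum_{l<j}\pi_l-\sum_{l>j}\pi_l\Big).$$
Let $My$ consist of the vectors $-\sum_j\pi_jc_j$ for which
$$\pi_j\ge0,\qquad s_j(y,\pi)\ge0,\qquad\pi_js_j(y,\pi)=0\qquad(1\le j\le m). \tag{2.1}$$

First, we check that $M$ is admissible. The last term of $s_j$ is given by a skew-symmetric matrix. So two points $(y,v)$, $(y',v')$ of the graph satisfy
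$$\langle v-v',y-y'\rangle=-\sum_j(\pi_j-\pi_j')(s_j-s_j')=\sum_j(\pi_js_j'+\pi_j's_j)\ge0.$$
Solving $q\in y+\gamma My$ means solving (2.1) with $y=q+\gamma\sum_j\pi_jc_j$. This is a variational inequality on $\mathbb R^m_+$. Its matrix is $\gamma$ times the positive definite Gram matrix of the $c_j$, plus a skew-symmetric matrix. It is strongly monotone and hence uniquely solvable, so $M$ is maximal monotone. Taking $\pi=0$ shows that $p=\beta\sum_{j=1}^me_j/\tau_j$ is a null point. It satisfies $p\perp e_0$ and $\|p\|=R$.

Next, we answer the queries $(q_k,\gamma_k)$, assuming that there are exactly $N$ and putting $q_m=x$. After receiving $q_k$, choose $e_k$ orthogonal to $q_1,\dots,q_k,e_0,\dots,e_{k-1}$. For $k\le N$, set $\pi_j=0$ for $j>k$. Solve (2.1) for the indices $j\le k$, with $y=q_k+\gamma_k\sum_{j\le k}\pi_jc_j$. Whatever the later choices are, for $j>k$ we have
$$s_j(y,\pi)-s_k(y,\pi)=(\eta-\gamma_k\tau_k^2)\pi_k\ge0.$$
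So (2.1) holds for all $j$, and $y=J^M_{\gamma_k}q_k$ for the final operator.

Finally, write $y=J_r^Mx=x+r\sum_j\pi_jc_j$. Since $x\perp e_m$ and $r\tau_m^2=\eta$,
$$0\le s_m(y,\pi)=\langle x,e_0\rangle+(r+\eta)\sum_j\pi_j-\beta .$$
The claim follows from $r\sum_j\pi_j=\langle y-x,e_0\rangle\le\|y-x\|$. □

## 3. Main results

Let $A,B,S,T$ be as in (1.1), with $\Omega\ne\emptyset$, and fix $r>0$. We assume that $\|T\|\le1$. If $\|T\|\le\ell$, we replace $T$ by $T/\ell$ and $B$ by $\ell^{-1}B(\ell\,\cdot)$, whose resolvents are $\ell^{-1}J_\gamma^B(\ell\,\cdot)$. This preserves $\Omega$ and divides $\mathrm{Res}_2$ by $\ell$.

Put $M_1=A$, $M_2=B$, $L_1=L_3=I$ and $L_2=T$. Let $M_3$ be the maximal monotone operator with $J_r^{M_3}=\frac12(I+S)$. Then
$$\Omega=\{x:0\in M_iL_ix,\ i=1,2,3\},\qquad \mathrm{Res}_i(x)=\|L_ix-J_r^{M_i}L_ix\|.$$

The method works in rounds. A *round* takes a starting point $x\in H_1$, an anchor $u\in H_1$, a number $\alpha\in(0,\frac18]$, positive integers $N_i,K_i$, and parameters $\gamma_i>0$. We take $\gamma_3=r$, so that each resolvent of $M_3$ costs one evaluation of $S$.

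Put $\mu=9/(4\alpha)$, $b_{i,0}=z_{i,0}=x$ and $d_{i,0}=0$. Constraint $i$ divides the time interval $[0,1)$ into the intervals $I_{i,k}=[k/N_i,(k+1)/N_i)$, $0\le k<N_i$. Write $b_i(t)=b_{i,k}$ for $t\in I_{i,k}$, and let
$$h(t)=\frac{\mu u+\sum_iN_ib_i(t)}{\mu+\sum_iN_i}. \tag{3.1}$$
At time $(k+1)/N_i$, constraint $i$ makes the following update, in which the index $i$ is omitted:
$$\begin{aligned}
a_k&=2N\int_{I_k}h(t)\,dt-b_k,\\
b_{k+1}&=z_k-\tfrac14L^*d_k,\qquad w_k=\tfrac12(a_k+b_{k+1}),\\
(y_k,g_k)&=\Phi^M_{K,\gamma}(Lw_k,d_k),\\
z_{k+1}&=w_k-\tfrac14L^*(g_k-d_k),\\
d_{k+1}&=\tfrac N{N+1}(d_k+Lw_k-y_k).
\end{aligned} \tag{3.2}$$
The output of the round is $x^+=\int_0^1h(t)\,dt$.

Each update uses only earlier values of $h$. Since $h$ is a step function, all integrals are finite sums. A round uses $N_iK_i$ resolvents of $M_i$ and at most $3N_2$ products with $T$ or $T^*$.

Several ingredients are borrowed. The reflection defining $a_k$ comes from Peaceman–Rachford splitting [11], and its tolerance of delays is the principle behind the scattering variables of [2]. The updates of $z$ and $d$ are of primal-dual predictor–corrector type [12]. Inner loops that save calls to another oracle come from the sliding methods of [7, 8].

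Now fix $x_0,u\in H_1$. Let $x_{n+1}$ be the output of the round with starting point $x_n$, anchor $u$ and parameters $N_{n,i},K_{n,i},\gamma_{n,i}$. For $i=1,2,3$, we impose the conditions

D1) $\lim_{n\to\infty}N_{n,i}=\infty$;

D2) $(K_{n,i}+1)\gamma_{n,i}\ge rN_{n,i}$ for all $n$.

For any positive sequences $\{\gamma_{n,1}\}$ and $\{\gamma_{n,2}\}$, condition D2) can be met by the choice of $K_{n,i}$.

**Theorem 3.1.** *Let $\alpha=\frac18$ and assume* D1)–D2). *Then $\{x_n\}$ converges strongly to $x^\dagger=P_\Omega u$. If $R\ge\max\{\|u-x^\dagger\|,\|x_0-x^\dagger\|\}$, then*
$$\mathrm{Res}_i(x_{n+1})\le\frac{81R}{N_{n,i}}\qquad(n\ge0,\ i=1,2,3).$$
*Moreover, $N_{n,i}\,\mathrm{Res}_i(x_{n+1})\to0$.*

The proof rests on an estimate for one round. We write $t_+=\max\{t,0\}$.

**Proposition 3.1.** *For a round as above and $p\in\Omega$, define $\Delta\ge0$ by*
$$\Delta^2=\|x-p\|^2+\alpha^{-1}\langle u-p,x^+-p\rangle_+ .$$
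*Then $\|x^+-p\|^2\le\alpha\Delta^2$ and, whenever $0<\lambda\le(K_i+1)\gamma_i/N_i$,*
$$\|L_ix^+-J_\lambda^{M_i}L_ix^+\|\le25\Delta/N_i. \tag{3.3}$$

*Proof.* First, we examine one update, omitting $i$. Let $(y_k^j,v_k^j)$, $1\le j\le K$, be the graph points given by Lemma 2.2. Put $\Lambda=(K+1)\gamma$ and
$$P_k=\frac\Lambda K\sum_j\langle v_k^j,y_k^j-Lp\rangle .$$
Since $0\in MLp$, we have $P_k\ge0$. From (3.2),
$$L^*g_k=4(z_k-z_{k+1})+2(a_k-b_{k+1}). \tag{3.4}$$
Taking the inner product with $w_k-p$ gives
$$\begin{aligned}\langle g_k,Lw_k-Lp\rangle={}&2\|z_k-p\|^2-2\|z_{k+1}-p\|^2+2\|z_{k+1}-w_k\|^2-2\|z_k-w_k\|^2\\&+\|a_k-p\|^2-\|b_{k+1}-p\|^2 .\end{aligned}$$
We also have $2\|z_{k+1}-w_k\|^2\le\frac18\|g_k-d_k\|^2$ and $\|d_k+Lw_k-y_k\|^2\ge(1+\frac2N)\|d_{k+1}\|^2$. Lemma 2.2 therefore yields
$$\begin{aligned}P_k\le{}&2\|z_k-p\|^2-2\|z_{k+1}-p\|^2+\|a_k-p\|^2-\|b_{k+1}-p\|^2\\&+\tfrac12\|d_k\|^2-\tfrac12\|d_{k+1}\|^2-\tfrac1N\|d_{k+1}\|^2-\tfrac18\|g_k-d_k\|^2 .\end{aligned} \tag{3.5}$$

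Next, we combine the three constraints. By (3.1), $\sum_iN_i(h-b_i)=\mu(u-h)$. Since $a_{i,k}$ is the mean of $2h-b_i$ over $I_{i,k}$,
$$\sum_{i,k}(a_{i,k}-b_{i,k})=2\mu(u-x^+). \tag{3.6}$$
The identity $\|2h-b-p\|^2-\|b-p\|^2=4\langle h-b,h-p\rangle$ and two applications of Jensen's inequality give
$$\sum_{i,k}\big(\|a_{i,k}-p\|^2-\|b_{i,k}-p\|^2\big)\le4\mu\int_0^1\langle u-h,h-p\rangle\,dt\le4\mu\langle u-x^+,x^+-p\rangle . \tag{3.7}$$
Put $P=\sum_{i,k}P_{i,k}$ and, with $i$ omitted on the right,
$$E_i=2\|z_N-p\|^2+\|b_N-p\|^2+\frac12\|d_N\|^2+\frac1N\sum_{k=1}^N\|d_k\|^2+\frac18\sum_{k=0}^{N-1}\|g_k-d_k\|^2 .$$
Summing (3.5) and using (3.7), we obtain
$$P+\sum_iE_i\le9\|x-p\|^2+4\mu\langle u-x^+,x^+-p\rangle . \tag{3.8}$$
Since $4\mu=9/\alpha$, the right side is at most $9\Delta^2-(9/\alpha)\|x^+-p\|^2$. Hence
$$\|x^+-p\|^2\le\alpha\Delta^2,\qquad\sum_iE_i\le9\Delta^2. \tag{3.9}$$

We now apply Lemma 2.1 to the $N_iK_i$ graph points of $M_i$. Denote the resulting quantities by $\bar y_i,\bar v_i,\sigma_i$, and put
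$$\bar g_i=\Lambda_i\bar v_i=\frac1{N_i}\sum_kg_{i,k},\qquad q_i=N_i(\bar y_i-L_ix^+).$$
Omitting $i$ again, (3.2) gives
$$\sum_kw_k=Nx^++\tfrac12(b_N-x),\qquad\sum_k(Lw_k-y_k)=d_N+\frac1N\sum_{k=1}^Nd_k .$$
Thus $q=\frac12L(b_N-x)-d_N-\frac1N\sum_{k=1}^Nd_k$. We use $\|x-p\|\le\Delta$, $d_0=0$, $g_k=d_k+(g_k-d_k)$ and the Cauchy–Schwarz inequality to get
$$\|q_i\|\le\tfrac12\Delta+2\sqrt{E_i},\qquad\|\bar g_i\|\le3\sqrt{E_i}. \tag{3.10}$$
Here the factors $2$ and $3$ come from $\frac14+2+1\le4$ and $1+8=9$.

It remains to bound $\sigma_i$. Put $G=\sum_{i,k}L_i^*g_{i,k}$. The definitions give
$$\sum_iN_i\Lambda_i\sigma_i=P-\langle G,x^+-p\rangle-\sum_i\langle\bar g_i,q_i\rangle . \tag{3.11}$$
By (3.4) and (3.6),
$$G=18(x-p)-\sum_i\big[4(z_{i,N_i}-p)+2(b_{i,N_i}-p)\big]+4\mu(u-x^+).$$
When $\langle G,x^+-p\rangle$ is subtracted from (3.8), the terms containing $\mu$ cancel. We apply $2\langle\xi,x^+-p\rangle-\|\xi\|^2\le\|x^+-p\|^2$ to $\xi=z_{i,N_i}-p$ and to $\xi=b_{i,N_i}-p$, and find
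$$P-\langle G,x^+-p\rangle\le9\|x-p\|^2-18\langle x-p,x^+-p\rangle+9\|x^+-p\|^2=9\|x-x^+\|^2 .$$
By (3.9), this is at most $9(1+8^{-1/2})^2\Delta^2\le17\Delta^2$. By (3.9) and (3.10),
$$\sum_i\|\bar g_i\|\|q_i\|\le\big(\tfrac32\sqrt{27}+54\big)\Delta^2\le62\Delta^2 .$$
Every $\sigma_i$ is nonnegative, so (3.11) gives $N_i\Lambda_i\sigma_i\le81\Delta^2$ for each $i$.

Finally, for $\lambda\le\Lambda_i/N_i$, Lemma 2.1 yields
$$N_i\|L_ix^+-J_\lambda^{M_i}L_ix^+\|\le\|q_i\|+\|\bar g_i\|+\sqrt{N_i\Lambda_i\sigma_i}\le\big(\tfrac{13}2+9+9\big)\Delta .$$
This proves (3.3). □

*Proof of Theorem 3.1.* Apply Proposition 3.1 to round $n$ with $p=x^\dagger$, and call the resulting number $\Delta_n$. Put $e_n=\|x_n-x^\dagger\|$ and $s_n=\langle u-x^\dagger,x_{n+1}-x^\dagger\rangle_+$. Then
$$e_{n+1}^2\le\tfrac18\Delta_n^2=\tfrac18e_n^2+s_n,\qquad s_n\le Re_{n+1}. \tag{3.12}$$
If $e_{n+1}>e_n$, this forces $e_{n+1}\le\frac87R$. So $e_n\le\frac87R$ for all $n$, and
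$$\Delta_n^2\le\tfrac{512}{49}R^2,\qquad25\Delta_n\le81R. \tag{3.13}$$
By D2), we may take $\lambda=r$ in (3.3). This gives the residual bound.

By D1) and demiclosedness, every weak cluster point of $\{x_n\}$ lies in $\Omega$. The characterization of $P_\Omega u$ then gives $s_n\to0$. Now (3.12) implies $\limsup e_n^2\le\frac18\limsup e_n^2$, so $e_n\to0$. Hence $\Delta_n\to0$, and (3.3) gives the last assertion. □

The same argument covers a viscosity version in the sense of Moudafi [14].

**Theorem 3.2.** *Let $f:H_1\to H_1$ be a contraction with constant $c<1$, and let $\alpha\in(0,\frac18]$ satisfy $\alpha<1-c$. Assume* D1)–D2), *and use the anchor $f(x_n)$ in round $n$. Then $\{x_n\}$ converges strongly to the unique fixed point $p$ of $P_\Omega f$, and $N_{n,i}\,\mathrm{Res}_i(x_{n+1})\to0$ for $i=1,2,3$.*

*Proof.* Put $e_n=\|x_n-p\|$ and $s_n=\langle f(p)-p,x_{n+1}-p\rangle_+$. Proposition 3.1 gives
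$$e_{n+1}^2\le\alpha\Delta_n^2\le\alpha e_n^2+ce_ne_{n+1}+s_n .$$
If $e_{n+1}>e_n$, then $(1-\alpha-c)e_{n+1}\le\|f(p)-p\|$. So $\{e_n\}$ and $\{\Delta_n\}$ are bounded. As before, the residuals tend to zero and $s_n\to0$. Thus $\limsup e_n^2\le(\alpha+c)\limsup e_n^2$. It follows that $e_n\to0$ and $\Delta_n\to0$, and (3.3) finishes the proof. □

Suppose now that the resolvent parameters of $A$ and $B$ may not exceed $\Gamma_1,\Gamma_2\in(0,\infty]$. Put $\Gamma_3=r$, and let $1/\infty=0$.

**Corollary 3.1.** *In Theorem 3.1, take*
$$N_{n,i}=2^n,\qquad\gamma_{n,i}=\min\{\Gamma_i,2^nr\},\qquad K_{n,i}=\lceil2^nr/\gamma_{n,i}\rceil .$$
*Then $x_n\to x^\dagger$, and the following statements hold.*

i) *For $0<\varepsilon\le R$, all residuals become and remain at most $\varepsilon$ after $O(R/\varepsilon)$ products with $T,T^*$ and $O\big(R/\varepsilon+rR^2/(\Gamma_i\varepsilon^2)\big)$ resolvents of $M_i$. The implied constants are absolute.*

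ii) *If $S=I$ and $\Gamma_1=\Gamma_2=\infty$, then $\mathrm{Res}_i(x_{n+1})\le810R/k_n$. Here $k_n$ counts all resolvents of $A,B$ and products with $T,T^*$ used to reach $x_{n+1}$.*

iii) *Suppose that $\mathrm{dist}(x,\Omega)\le\kappa\max_i\mathrm{Res}_i(x)^\theta$ whenever $\|x-x^\dagger\|\le\frac87R$, where $\kappa>0$ and $0<\theta\le1$. Then $\|x_{n+1}-x^\dagger\|=O(2^{-n\theta/(2-\theta)})$.*

*Proof.* Round $l$ uses at most $3\cdot2^l$ products and at most $2^l+4^lr/\Gamma_i$ resolvents of $M_i$. Summing up to the least $n$ with $2^n\ge81R/\varepsilon$ proves i). For ii), note that $k_n\le5(2^{n+1}-1)$.

For iii), the characterization of $P_\Omega u$ gives $s_n\le R\,\mathrm{dist}(x_{n+1},\Omega)$. So (3.3) and (3.12) imply
$$\Delta_n^2\le\tfrac18\Delta_{n-1}^2+8R\kappa(25\cdot2^{-n}\Delta_n)^\theta .$$
Hence either $\Delta_n\le\frac12\Delta_{n-1}$ or $\Delta_n^{2-\theta}\le16R\kappa\,25^\theta2^{-n\theta}$. Since $\theta/(2-\theta)\le1$, induction gives $\Delta_n=O(2^{-n\theta/(2-\theta)})$. Now use (3.12). □

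The parameters in Corollary 3.1 do not depend on $R$, $\varepsilon$, $\kappa$ or $\theta$.

We turn to optimality, allowing a different tolerance $\varepsilon_i$ for each constraint. After a translation, we may take $u=0$. Fix $R$, $r$, $\Gamma_1,\Gamma_2$ and the tolerances. A *solver* is a deterministic procedure that may ask for the following values at arbitrary points:

- $J_\gamma^A$ with $0<\gamma\le\Gamma_1$ (a query of type 1);
- $J_\gamma^B$ with $0<\gamma\le\Gamma_2$ (type 2);
- $S$ (type 3);
- $T$ or $T^*$ (type 4).

On every instance with $\|T\|\le1$ and $\mathrm{dist}(0,\Omega)\le R$, it must stop and return a point $x$ with $\mathrm{Res}_i(x)\le\varepsilon_i$ for $i=1,2,3$. Define
$$\hat\varepsilon_1=\max\{\varepsilon_1,\min\{\varepsilon_2,\varepsilon_3\}\},\qquad\hat\varepsilon_2=\varepsilon_2,\qquad\hat\varepsilon_3=\max\{\varepsilon_3,\min\{\varepsilon_1,\varepsilon_2\}\},$$
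$$Q_i=\frac R{\hat\varepsilon_i}+\frac r{\Gamma_i}\cdot\frac{R^2}{\varepsilon_i\hat\varepsilon_i}\quad(i=1,2,3),\qquad Q_4=\frac R{\varepsilon_2}.$$

**Theorem 3.3.** *Let $0<\varepsilon_1,\varepsilon_2,\varepsilon_3\le R/12$.*

i) *There is a solver that makes at most $CQ_i$ queries of type $i$, simultaneously for $i=1,2,3,4$. Here $C$ is an absolute constant.*

ii) *Let $H_1=H_2$ be infinite-dimensional. For every solver and every $i\in\{1,2,3,4\}$, the worst-case number of queries of type $i$ is at least $Q_i/26$, however many queries of the other types are made.*

*Proof.* i) For $i=1,2,3$, put
$$r_i=\frac{r\hat\varepsilon_i}{\varepsilon_i},\quad N_i=\Big\lceil\frac{324R}{\hat\varepsilon_i}\Big\rceil,\quad\gamma_i=\min\{\Gamma_i,r_iN_i\},\quad K_i=\Big\lceil\frac{r_iN_i}{\gamma_i}\Big\rceil .$$
Note that $\gamma_3=r$. Run one round with $x=u=0$ and $\alpha=\frac18$. By (3.3) and (3.13),
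$$\|L_ix^+-J_{r_i}^{M_i}L_ix^+\|\le\hat\varepsilon_i/4 .$$
The round uses $N_iK_i\le N_i+r_iN_i^2/\Gamma_i=O(Q_i)$ queries of type $i\le3$, and $O(Q_4)$ queries of type 4. If $\hat\varepsilon_i=\varepsilon_i$ for all $i$, return $x^+$.

Otherwise, exactly one index $i\in\{1,3\}$ has $\hat\varepsilon_i>\varepsilon_i$, and then $\hat\varepsilon_i=\min_{j\ne i}\varepsilon_j$. Apply Lemma 2.4 to $M_i$ and $x^+$, with $\lambda=r_i$, $\gamma=\min\{\Gamma_i,r_i\}$ and $\zeta=\hat\varepsilon_i/4$. If $i=3$, then $\gamma=r$. This takes at most $1+r_i/\Gamma_i\le Q_i$ further queries. It gives $x'$ and $v\in M_ix'$ with $\|x'-x^+\|\le\hat\varepsilon_i/2$ and $r\|v\|\le\varepsilon_i$.

Since $x'=J_r^{M_i}(x'+rv)$, we have $\mathrm{Res}_i(x')\le\varepsilon_i$. For $j\ne i$, the function $\mathrm{Res}_j$ is 1-Lipschitz, so $\mathrm{Res}_j(x')\le\varepsilon_j/4+\hat\varepsilon_i/2\le\varepsilon_j$. Return $x'$.

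ii) Let $N$ be the worst-case number of queries of type $i$. We may assume that it is finite.

First, let $i=4$. With $U,b$ as in Lemma 2.5, take $A=0$, $S=I$, $T=\frac12(I-U)$ and $B=\partial i_{\{b/2\}}$. Only queries of type 4 depend on $U$, and $\mathrm{Res}_2(x)=\frac12\|x-Ux-b\|$. Lemma 2.5 gives $2N+3\ge R/\varepsilon_2\ge12$, so $N\ge\frac38Q_4$.

Now let $i\le3$. Let $D\subset H_1$ be a known closed subspace. Let $M$ be an unknown maximal monotone operator with a null point in $D$ of norm at most $R$. We claim that the solver finds, with at most $N$ resolvents of $M$ with parameters at most $\Gamma_i$, a point $x$ such that
$$\|x-J_r^Mx\|\le\varepsilon_i,\qquad\mathrm{dist}(x,D)\le\hat\varepsilon_i. \tag{3.14}$$

- For $i=2$, take $A=0$, $S=I$, $T=P_D$ and $B=M$, and apply $P_D$ to the output.
- For $i\in\{1,3\}$, take $T=I$ and $M_i=M$. Let $j\ne i$ be an index with the smaller of the other two tolerances. Take $M_j=\partial i_D$, and let the remaining operator be zero. Here $S=2J_r^{M_3}-I$.

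In both cases, only queries of type $i$ depend on $M$. This proves the claim, which we use twice.

For the first use, identify $H_1$ with $X\times X$. Take $U,b$ as in Lemma 2.5, with $2N$ and $R/\sqrt2$ in place of $N$ and $R$. Put
$$D=\{(q,q):q\in X\},\qquad F=\{(q,Uq+b):q\in X\},\qquad M=\partial i_F .$$
Then $D\cap F$ contains a point of norm at most $R$. The formula
$$P_F(x',x'')=\tfrac12\big(x'+U^*(x''-b),\ Ux'+x''+b\big)$$
shows that each resolvent needs two queries in the sense of Lemma 2.5. So, for some $U$, the output $x=(x',x'')$ satisfies
$$2\hat\varepsilon_i\ge\mathrm{dist}(x,D)+\mathrm{dist}(x,F)=\frac{\|x'-x''\|+\|x''-Ux'-b\|}{\sqrt2}\ge\frac R{4N+3}.$$
Since $R/\hat\varepsilon_i\ge12$, this gives $R/\hat\varepsilon_i\le16N$. If $\Gamma_i=\infty$, we are done.

For the second use, let $\Gamma_i<\infty$. Take $D=e_0^\perp$, and apply Lemma 2.6 with $\Gamma=\Gamma_i$ and $\eta=r\hat\varepsilon_i/\varepsilon_i$. By (3.14),
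$$3\hat\varepsilon_i\ge R\sqrt{\frac\eta{N\Gamma_i+r}},\qquad\text{that is,}\qquad\frac{N\Gamma_i}r+1\ge\frac{R^2}{9\varepsilon_i\hat\varepsilon_i}.$$
The last quantity is at least $16$, so $rR^2/(\Gamma_i\varepsilon_i\hat\varepsilon_i)\le10N$. Adding the two bounds gives $Q_i\le26N$. □

For equal tolerances and $x_0=u$, Theorem 3.3 shows that all four counts in Corollary 3.1 i) have optimal order among deterministic methods in infinite dimension. It also shows that a solver using $O(R/\varepsilon)$ resolvents needs parameters of order at least $rR/\varepsilon$. So the growth of the parameters in Corollary 3.1 ii) is necessary.

## 4. Applications

In this section, $C_i\subset H_i$ ($i=1,2$) are nonempty, closed and convex, $\|T\|\le1$ and $S=I$. We use the iteration of Corollary 3.1 ii) with $x_0=u$. We put $R=\mathrm{dist}(u,\Omega)$ and $\delta_n=810R/k_n$.

### 4.1. Split equilibrium problem

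Let $F_i:C_i\times C_i\to\mathbb R$ satisfy $F_i(x,x)=0$ and $F_i(x,y)+F_i(y,x)\le0$. Suppose that $F_i$ is convex and lower semicontinuous in its second variable, and that $\limsup_{t\downarrow0}F_i(x+t(z-x),y)\le F_i(x,y)$ for all $x,y,z\in C_i$. Define
$$M_iy=\{v:F_i(y,z)\ge\langle v,z-y\rangle\ \ \forall z\in C_i\}$$
for $y\in C_i$, and $M_iy=\emptyset$ otherwise. By [19], $M_i$ is maximal monotone. Its null points form the set $EP(F_i)$ of equilibria.

**Theorem 4.1.** *If $\Omega=EP(F_1)\cap T^{-1}(EP(F_2))\neq\emptyset$, then $x_n\to P_\Omega u$. For every $n$ and $i=1,2$, there is $y\in C_i$ such that*
$$\|y-L_ix_{n+1}\|\le\delta_n,\qquad F_i(y,z)\ge-\frac{\delta_n}r\|z-y\|\quad\forall z\in C_i .$$

*Proof.* Apply Corollary 3.1 and take $y=J_r^{M_i}L_ix_{n+1}$. Then $(L_ix_{n+1}-y)/r$ belongs to $M_iy$ and has norm at most $\delta_n/r$. □

### 4.2. Split variational inequality problem

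Let $A_i:C_i\to H_i$ be monotone and hemicontinuous. By [18], $M_i=A_i+\partial i_{C_i}$ is maximal monotone. Its null points form the solution set $VI(C_i,A_i)$. The proof of Theorem 4.1 applies unchanged and gives the following result.

**Theorem 4.2.** *If $\Omega=VI(C_1,A_1)\cap T^{-1}(VI(C_2,A_2))\ne\emptyset$, then the conclusions of Theorem 4.1 hold with $F_i(y,z)=\langle A_iy,z-y\rangle$.*

## 5. An example

Our comparison with (1.2) is analytic and concerns worst-case orders. We have not optimized the constants or run numerical experiments.

**Example 5.1.** Fix $n\ge1$ and put $\tau=1/(2\sqrt n)$. Let
$$H_1=H_2=\mathbb R^2,\quad A=0,\quad B=\partial i_{\{0\}},\quad S=I,\quad T=\mathrm{diag}(1,\tau),\quad x_0=u=(0,R).$$
Then $\|T\|=1$ and $\Omega=\{0\}$. Take any $\alpha_k,\beta_k\in[0,1]$, any $\delta\in(0,2)$ and any resolvent parameters. Iteration (1.2) gives $x_k=(0,\xi_k)$, where $0\le\xi_k\le R$ and
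$$\xi_{k+1}=\beta_k\xi_k+(1-\beta_k)\big[\alpha_kR+(1-\alpha_k)(1-\delta\tau^2)\xi_k\big]\ge\Big(1-\frac1{2n}\Big)\xi_k .$$
Hence $\xi_k\ge R/2$ for $k\le n$, and
$$\min_{k\le n}\mathrm{Res}_2(x_k)\ge\frac R{4\sqrt n}.$$
So in the worst case, (1.2) needs at least order $R^2/\varepsilon^2$ resolvents and products with $T,T^*$ to reach residual $\varepsilon$. With $\Gamma_1=\Gamma_2=\infty$, the method of Corollary 3.1 needs $O(R/\varepsilon)$ of them on every instance.
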